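# A Polynomial-Time Approximation Scheme for LQG Controller Reduction at Fixed Stability Margin and Input–Output Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for controller reduction usually compare the reduced controller with the original one. They do not say whether another controller of the same order would perform much better. We give a guarantee of this second kind for normalized Linear Quadratic Gaussian (LQG) control. Fix the numbers of inputs and outputs, a coprime-factor stability margin $b$, and an accuracy $\varepsilon$. Suppose we are given a minimal plant with rational data, an order $r$, and an upper bound on the best cost among controllers of order $r$ and margin at least $b$. We compute a stabilizing controller of order at most $(1+\varepsilon)r$ and margin at least $(1-\varepsilon)b$, whose cost is within a factor $1+\varepsilon$ of that best cost. The running time is polynomial in $r$ and in the bit length of the data. Its exponent is an absolute constant, while its leading constant depends on the fixed parameters. The plant and the controller may be unstable, and no assumption is made on damping or conditioning. The proof replaces the order constraint by a winding number, which can be tracked by dynamic programming over frequency.

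## 1 Introduction

Every state of a controller must be implemented, tuned and verified. A designer who holds a satisfactory high-order controller therefore wants to know how many of its states are really needed. The classical approach is to truncate the controller and then bound the damage [2].

Ren, Zheng, Fazel and Li [1] carried out this approach for general LQG controllers, which need be neither stable nor observer-based. They bounded the cost after balanced or modal truncation of the stable part. For single-input single-output plants, they also gave a condition under which unstable modes can be removed. Such bounds are informative when the discarded part is small. When it is not, they cannot tell whether the truncation was poor or the order was too low. This leads to two questions.

1. *Can we efficiently find a reduced controller whose order is nearly the smallest that meets given LQG and robustness specifications?*
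2. *Can this be done for unstable multivariable controllers, regardless of how lightly damped or ill-conditioned the plant is?*

**Our contributions.** We answer both questions affirmatively when the input–output dimensions, the stability margin and the accuracy are fixed (Theorem 1 and Corollary 1). We lose a factor $1\pm\varepsilon$ in each of order, margin and cost, measured against the global optimum. The same method approximates the least order of a controller with a prescribed margin (Theorem 2).

There are three ingredients. First, a controller of order $r$ is encoded by a square inner function whose determinant winds $r$ times. We prove a robust converse: a frequency response that is nearly unitary, nearly analytic and piecewise affine with few pieces can be rounded to a controller whose order barely exceeds its winding number (Theorem 3). Second, a near-optimal controller has such a response on a grid of polynomial size (Proposition 1). Third, approximate analyticity has a certificate that passes very little information across each frequency, so dynamic programming applies (Theorem 4).

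### 1.1 Related work

Weighted and coprime-factor truncation methods, and their stability guarantees, are treated in [2, 3, 4]. Direct approaches to fixed-order design include the optimal projection equations [5], the nuclear-norm heuristic [6] and nonsmooth optimization [7]. They do not guarantee global optimality. Zheng and Tang [8] recently showed that full-order LQG has no spurious local minima, but that reduced-order LQG can have them.

Static output feedback stabilization is now known to be NP-hard when the number of inputs or outputs grows [9, 10]. Ghane and Hassibi [11] proved that exact $\mathcal H_\infty$ model reduction is NP-hard even for scalar systems. They also observed that quantifier elimination solves it in polynomial time at each fixed order, with an exponent that grows with the order. We know of no published polynomial-time guarantee comparable to Theorem 1 when the order is part of the input.

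Our main analytic tools are theorems of Pekarskii [12] and Peller [13], and Carleson's embedding theorem [14]. Comparisons of rational and spline approximation are classical [15]. We borrow positive denominators from [16] and analytic cutoffs from the interpolation theory of Hardy spaces [17]. The area estimate in Section 5 is of the type studied in [18]. Recording coarse data along the cuts of a recursive partition follows the pattern of Arora's geometric approximation schemes [19].

### 1.2 Paper outline

Section 2 states the problem and the main results. Section 3 rounds frequency responses to controllers, and Section 4 shows that good responses exist. Section 5 finds one, Section 6 completes the proofs, and Section 7 concludes. The appendices contain background results and three technical proofs.

### 1.3 Notation

We write $s=\sigma+i\omega$. A rational matrix is *stable* if it is proper and has no pole in $\sigma\ge0$. It is *inner* if it is also an isometry on the imaginary axis. Its McMillan degree is $\deg$. Winding numbers are taken as $\omega$ increases through the extended axis.

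The norm $\|\cdot\|$ is the spectral norm, and $\|F\|_2^2=\frac1{2\pi}\int\|F(i\omega)\|_F^2\,d\omega$. We write $\operatorname{gap}(X,X')$ for the distance between the orthogonal projectors onto the ranges of $X$ and $X'$.

Constants in $O(\cdot)$ and $\lesssim$ depend only on $m,p,b$. The symbol $\mathrm{poly}$ denotes a quantity bounded by $\Gamma(m,p,b,\varepsilon)L^c$, where $L$ is the input size and $c$ is absolute.

## 2 Preliminaries and Problem Statement

### 2.1 Controllers and their graphs

As in [1], consider the plant and controller

$$\dot x=Ax+Bu+Bw,\quad y=Cx+v,\qquad\qquad \dot\xi=A_{\mathsf K}\xi+B_{\mathsf K}y,\quad u=C_{\mathsf K}\xi,$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$. Their transfer functions are $\mathbf G$ and $\mathbf K$, and the order of the controller is $\dim\xi$. The noises $w,v$ are independent and white with identity intensity. The cost $J(\mathbf K)$ is the stationary mean of $|Cx|^2+|u|^2$.

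**Assumption 1.** The triple $(A,B,C)$ is minimal and has rational entries, and $n\ge1$.

Let $\mathbf G=\tilde M^{-1}\tilde N$ be the normalized left coprime factorization with $\tilde M(\infty)=I$. Put $E=[\tilde M,\,-\tilde N]$ and $e=\begin{bmatrix}I_p\\0\end{bmatrix}\in\mathbb R^{(p+m)\times p}$. For a matrix $X$ of the same size as $e$, define

$$\Psi(E,X)=X(EX)^{-1},\qquad \mathcal T(E,X)=\Psi(E,X)E-ee^{\mathsf T}.$$

Both depend on $X$ only through its range.

Let $\mathbf K=UV^{-1}$ be stabilizing, and put $W=\begin{bmatrix}V\\U\end{bmatrix}$. Up to the order and signs of its block columns, $T_{\mathbf K}=\mathcal T(E,W)$ is the closed-loop map of [1, Lemma 2]. The cost and the usual normalized coprime-factor margin [4] are

$$J(\mathbf K)=\|T_{\mathbf K}\|_2^2,\qquad b(\mathbf K)=\|\Psi(E,W)\|_\infty^{-1}.$$

**Lemma 1.**

(a) If $\mathbf K$ is stabilizing, with order at most $r$ and $b(\mathbf K)\ge b$, then we may take $W=\Theta e$, where $\Theta$ is real, square and inner with $\deg\Theta\le r$. Moreover, $(EW)^{-1}$ is stable with norm at most $1/b$.

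(b) If $W$ is real and stable, and $\det(EW)$ is nonzero on the extended axis with winding number zero, then $UV^{-1}$ is a stabilizing controller of order at most $\deg W$. It is strictly proper if $U(\infty)=0$.

(c) Where $\|E\|\le1$ and $\|\Psi\|\le2/b$, the maps $\Psi$ and $\mathcal T$ are $O(1)$-Lipschitz in $E$ and in the range of $X$. Furthermore,

$$\operatorname{gap}(X,e)\le\|\mathcal T\|,\qquad \|\tilde N\|_F\le\|\Psi\tilde N\|_F\le\|\mathcal T\|_F.$$

*Proof.* Parts (a) and (b) are the standard coprime-factor stability test [20], combined with (F1) in Appendix A. For the Lipschitz bound, choose aligned orthonormal bases and use the formula for a difference of inverses. The columns of $e+\mathcal Te$ lie in the range of $X$, which bounds the gap. Finally, $E\Psi=I$, and the second block column of $\mathcal T$ is $-\Psi\tilde N$. ∎

### 2.2 Problem statement

Let $J^\star(r,b)$ be the infimum of $J(\mathbf K)$ over strictly proper stabilizing controllers with order at most $r$ and margin at least $b$. The input consists of $(A,B,C)$, the integer $r$, and a rational number $\bar J$. Its size $L$ is $r$ plus the bit length of $(A,B,C,\bar J)$.

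**Theorem 1.** *There is an absolute constant $c$ with the following property. For all $m,p$ and $b,\varepsilon\in(0,1)$, there is a deterministic algorithm that runs in time $\Gamma(m,p,b,\varepsilon)L^c$. Under Assumption 1, whenever $J^\star(r,b)\le\bar J$, it returns a strictly proper stabilizing controller $\hat{\mathbf K}$ with*

$$\operatorname{order}(\hat{\mathbf K})\le\lfloor(1+\varepsilon)r\rfloor,\qquad b(\hat{\mathbf K})\ge(1-\varepsilon)b,\qquad J(\hat{\mathbf K})\le(1+\varepsilon)J^\star(r,b).$$

**Corollary 1 (Controller reduction).** *Fix $m,p,b,\varepsilon$, and suppose Assumption 1 holds. Let a strictly proper controller of order $q$ have margin at least $b$ and cost at most $\bar J$. Let $r^\star$ be the least order of any strictly proper controller meeting these two specifications. In time polynomial in $q$ and the bit length of the data, one can compute a controller with order at most $(1+\varepsilon)r^\star$, margin at least $(1-\varepsilon)b$ and cost at most $(1+\varepsilon)\bar J$.*

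**Theorem 2 (Margin only).** *Fix $m,p,b,\varepsilon$, and suppose Assumption 1 holds. If some proper controller of order at most $r$ has margin at least $b$, then one can compute, in time $\Gamma(m,p,b,\varepsilon)L^c$, a proper stabilizing controller with order at most $\lfloor(1+\varepsilon)r\rfloor$ and margin at least $(1-\varepsilon)b$.*

**Remark 1.** If $r<1/\varepsilon$, the returned order is at most $r$. For larger $r$ we do not remove the extra states. The constant $\Gamma$ is very large, so these are complexity results rather than a practical design procedure.

Until Section 6 we assume $r\ge1$. We fix a power of two $\theta$ that is a sufficiently small multiple of $\varepsilon$, and set

$$\mathcal D=\{2^{-j}\theta^8:\ 0\le j<\theta^{-5}\},\qquad \tau=\theta\min\mathcal D .$$

The constant $c_0=c_0(m,p,b)$ below is sufficiently large, and it is chosen before $\theta$.

## 3 Controller order as a winding number

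### 3.1 Sketches

Partition square matrices of size $p+m$ into blocks of sizes $p$ and $m$. Let $\operatorname{off}X$ be $X$ with its diagonal blocks set to zero.

**Definition 1.** For $\delta\in\mathcal D$, a *$\delta$-sketch* is a continuous piecewise affine function $f:\mathbb R\to\mathbb C^{(p+m)\times(p+m)}$ with the following properties.

- **(S1)** It satisfies $f(-\omega)=\overline{f(\omega)}$ and equals $I$ outside a bounded interval. It has at most $c_0r/\sqrt\delta$ knots, at which its entries lie in $\delta(\mathbb Z+i\mathbb Z)$.
- **(S2)** $\|f^*f-I\|\le c_0\delta$, and $\det f$ winds at most $r$ times clockwise.
- **(S3)** $\|\Psi(E,fe)\|\le1/(b-c_0\delta)$ on the axis, and $\det(Efe)$ has winding number zero.

A piece is *quiet* if $\operatorname{off}f=0$ on it. On such a piece, $f$ describes the zero controller. Let $\mu_f$ be the step function equal, on each piece, to the maximum of $\|\operatorname{off}f\|$ there. Define

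$$J(f)=\|\mathcal T(E,fe)\|_2^2,\qquad a(f)=\delta\int\mu_f\,d\omega,\qquad \Phi(f)=J(f)+\theta^{-4}a(f).$$

The non-quiet pieces have total length at most $a(f)/\delta^2$. The penalty $a(f)$ will let us turn uniform errors into relative errors in the cost.

**Theorem 3 (Rounding).** *Let $f$ be a $\delta$-sketch whose knots are rational with polynomial bit length, and suppose $\operatorname{dist}_{\mathcal L_\infty}(f,\mathcal H_\infty)=O(\delta)$. In time $\mathrm{poly}$ one can compute a strictly proper stabilizing controller with order at most $r+O(\theta r)$, margin at least $b-O(\theta)$, and cost at most $(1+O(\theta))\Phi(f)$.*

**Remark 2.** The bound on the number of knots cannot be dropped. Consider the $2\times2$ rotation through the complex angle $\delta\log\frac{s+\Lambda}{s+1}$. It is analytic, has determinant one, and is unitary up to $O(\delta)$. Yet its first column turns through the angle $\delta\log\Lambda$, so the degree needed to follow it is unbounded as $\Lambda\to\infty$.

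### 3.2 Proof of the rounding theorem

We use three lemmas. The first two are proved in Appendix B.

**Lemma 2.** *Let $u$ be scalar, continuous and piecewise affine with $k$ knots. Suppose $|u|\le2$, $u$ equals one constant outside a bounded interval, and $\operatorname{dist}(u,\mathcal H_\infty)=O(\delta)$. Then $u$ is within $O(\delta)$ of a stable function of degree $O(k\delta^{-1/4})$.*

**Lemma 3.** *Let $u$ be a bounded, conjugate-symmetric scalar function given by rational data of polynomial size. Suppose it is either stable and rational, or continuous and piecewise affine with one constant value outside a bounded interval. If a stable function of degree $k\le\mathrm{poly}$ is within $\alpha\ge\tau$ of $u$, then a real stable function of degree at most $4k$ within $O(\alpha)$ of $u$ can be computed in time $\mathrm{poly}$.*

**Lemma 4.** *Let $\mu\ge0$ be an even, compactly supported step function with $k$ steps, and let $\alpha>0$. There is an explicit real, stable, strictly proper $\chi$ of degree at most $k$ such that, on the axis,*

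$$|\chi|\le1,\qquad |1-\chi|(\alpha+\mu)\le2\alpha,\qquad \|\chi\|_2^2\le\frac1{2\alpha}\int\mu .$$

*Proof.* For a step $I$ with center $\omega_I$ and height $\mu_I$, put $Z_I=\mu_I|I|/[\alpha(s-i\omega_I+|I|)]$. Let $Z=\sum Z_I$ and $\chi=Z/(1+Z)$. Then $Z$ is positive real, and $\operatorname{Re}Z\ge4\mu/(5\alpha)$ on the axis. This gives the first two bounds. Also $|\chi|^2\le\operatorname{Re}\chi$, and $\int\operatorname{Re}\chi=\pi\lim_{s\to\infty}s\chi(s)=\pi\alpha^{-1}\int\mu$. ∎

*Proof of Theorem 3.* **Step 1: a rational approximation.** Apply Lemmas 2 and 3 to each entry of $f$. We obtain a real stable $F_0$ of degree $O(r\delta^{-3/4})$ within $O(\delta)$ of $f$.

Take $\chi$ from Lemma 4 with $\mu=\mu_f$ and $\alpha=\delta$, and set

$$F=F_0-(1-\chi)\operatorname{off}F_0 .$$

The matrix $F(\infty)$ is block diagonal and equals $I+O(\delta)$. After multiplying on the right by its inverse, we have

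$$F(\infty)=I,\qquad \deg F=O(r\delta^{-3/4}),\qquad \|F-f\|_\infty=O(\delta).$$

On quiet pieces, $\|\operatorname{off}F\|\lesssim\delta|\chi|$. On the other pieces, both $(F^*F)_{21}$ and $\operatorname{gap}(Fe,fe)$ are $O(\delta)$. Therefore

$$\|(F^*F)_{21}\|_2^2+\|\operatorname{gap}(Fe,fe)\|_2^2\lesssim a(f).\tag{1}$$

**Step 2: extracting the winding number.** Factor $F=\Theta Y$, where $\Theta$ is inner, $Y$ and $Y^{-1}$ are stable, and $\Theta(\infty)=Y(\infty)=I$. By (S2) and the argument principle, $\det F$ has at most $r$ zeros in the right half-plane. Hence $\deg\Theta\le r$.

On the axis, $Y^*Y=F^*F=I+O(\delta)$. Thus $Y$ is within $O(\delta)$ of the antistable function $Y^{-*}$, and its Hankel operator has norm $O(\delta)$. That operator has rank at most $\deg F$. By (F3), each entry of $Y$ has total variation

$$O(\delta\deg F)=O(r\delta^{1/4})=O(r\theta^2).\tag{2}$$

Write $Y^{-1}e=\begin{bmatrix}x_1\\x_2\end{bmatrix}$, so that $x_2\in\mathcal H_2$. The lower block of the identity $F^*F\,Y^{-1}e=Y^*e$ reads

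$$(F^*F)_{21}x_1+(F^*F)_{22}x_2=Y_{12}^*\in\mathcal H_2^\perp .$$

Pairing with $x_2$ and using (1) gives $\|x_2\|_2^2\lesssim a(f)$. Since $Y$ is nearly unitary, pointwise we have

$$\|Y_{21}\|\lesssim\operatorname{gap}(Ye,e)\lesssim\operatorname{gap}(e,Y^{-1}e)\lesssim\|x_2\|.$$

Consequently $\|Y_{21}\|_2^2\lesssim a(f)$.

**Step 3: approximating the outer factor.** By (2) and (F2), each entry of $Ye$ is within $\theta$ of a stable function of degree $k=O(\theta r)$, where $k=0$ is allowed. Lemma 3 produces a real stable $\begin{bmatrix}H_1\\H_2\end{bmatrix}$ of degree $O(k)$ within $O(\theta)$ of $Ye$.

For a large constant $c_1$, the set $\{\|H_2\|_F>c_1\theta\}$ is contained in $\{\|Y_{21}\|>\theta\}$. It therefore consists of $O(k)$ bounded intervals of total length $O(a(f)/\theta^2)$. Apply Lemma 4 with $\alpha=\theta$ and with $\mu$ the indicator of this set. Call the result $\chi'$, and put $H=\begin{bmatrix}H_1\\\chi'H_2\end{bmatrix}$. Then

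$$\deg H=O(\theta r),\qquad \|H-Ye\|_\infty=O(\theta),\qquad \|\chi'H_2\|_2^2\lesssim a(f)/\theta^2 .$$

**Step 4: the controller.** Set $W=\Theta H$. Its degree is at most $r+O(\theta r)$, its lower block vanishes at infinity, and $\|W-fe\|_\infty=O(\theta)$. By (S3) and Lemma 1(b), it defines a strictly proper stabilizing controller with margin at least $b-O(\theta)$.

Since $\Theta$ is unitary on the axis,

$$\operatorname{gap}(W,Fe)=\operatorname{gap}(H,Ye)\lesssim\|\chi'H_2\|+\|Y_{21}\|.$$

Together with (1) and Lemma 1(c), this gives

$$\|\mathcal T(E,W)\|_2\le\sqrt{J(f)}+O\big(\theta^{-1}\sqrt{a(f)}\big)\le(1+O(\theta))\sqrt{\Phi(f)} .$$

Finite precision is discussed in Appendix A. ∎

## 4 Near-optimal controllers have good sketches

Fix a strictly proper controller $\mathbf K$ with order at most $r$, margin at least $b$, and cost $J=J(\mathbf K)\le2\bar J$. Let $W$ be as in Lemma 1(a).

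### 4.1 Resolving the controller on a grid

Let $\varrho(\omega)$ be the distance from $i\omega$ to the poles of $E$. These poles are the stable eigenvalues of a Hamiltonian matrix with rational entries. Hence $\varrho$ is even, $1$-Lipschitz, and at least $2^{-\mathrm{poly}}$.

A priori, the controller may vary much faster than the plant. The next lemma, proved in Appendix B, removes this possibility without adding states.

**Lemma 5.** *There are $\eta=1/\mathrm{poly}$ and $\Omega_1=2^{\mathrm{poly}}$, depending only on the input, with the following properties. Put $\gamma(\omega)=i\omega+\eta\varrho(\omega)$. Let $g(\omega)=\|T_{\mathbf K}(\gamma(\omega))\|_F$ for $|\omega|\le\Omega_1$, and $g=0$ otherwise. Then*

$$\|E\circ\gamma-E\|_\infty\le\tau,\quad \|\tilde N\circ\gamma-\tilde N\|_2^2\le\tau J,\quad \|g\|_2^2\le(1+\tau)J,\quad \int_{|\omega|>\Omega_1}\|\mathbf G\|_F^2\le\tau J.\tag{3}$$

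*Moreover, there is a real square inner function $\Theta^\circ$ of degree at most $r$ such that:*

*(i) $\|(\Theta^\circ)'(s)\|\le\mathrm{poly}/\varrho(\omega)$ and $\|\Theta^\circ(s)-I\|\le2^{\mathrm{poly}}/|s|$ for $\sigma\ge0$;*

*(ii) $\Theta^\circ e$ defines a stabilizing controller with margin at least $b-O(\tau)$;*

*(iii) the range of $\Theta^\circ(i\omega)e$ is within $O(\tau)$ of the range of $W(\gamma(\omega))$ for $|\omega|\le\Omega_1$, and within $O(\tau)$ of the range of $e$ for $|\omega|\ge\Omega_1$.*

Choose a rational grid $0=x_0<\dots<x_N=\Omega$ whose steps are within one percent of $\eta_1\varrho(x_j)$. Here $\eta_1=1/\mathrm{poly}$ and $\Omega=2^{\mathrm{poly}}>\Omega_1$. Then

$$N\lesssim\eta_1^{-1}\int_0^\Omega d\omega/\varrho=\mathrm{poly}.$$

Put $\ell=\lceil\log_2N\rceil$. By (i), we may choose $\eta_1$ and $\Omega$, from the input alone, so that $N\ge r$ and the following hold:

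- $\Theta^\circ$ changes by at most $\tau/\ell$ when $s$ moves a distance of at most 200 local grid steps within $\sigma\ge0$;
- $\|\Theta^\circ(s)-I\|\le\tau/\ell$ for $|s|\ge\Omega$.

### 4.2 Constructing the sketch

**Lemma 6.** *If $\Theta$ is square and inner with degree at most $r$, the axis can be divided into $O(r/\sqrt\delta)$ intervals, on each of which $\Theta$ is within $O(\delta)$ of an affine function.*

*Proof.* Use the factorization (F1), with factors $b_j$ and poles $-y_j+i\omega_j$. Put $t_j(\omega)=|y_j+i(\omega-\omega_j)|$ and $\pi_j=y_j^{1/2}t_j^{-3/2}$. The integral of $\pi_j$ is an absolute constant. Divide the axis into $O(r/\sqrt\delta)$ intervals $I$ on which the numbers $a_j=\int_I\pi_j$ have sum at most $\sqrt\delta$.

Fix $I$ and $j$, and let $t=\min_It_j\ge y_j$.

- If $|I|>t$, then $a_j\gtrsim\sqrt{y_j/t}$. Hence $b_j$ differs from the identity on $I$ by at most $2y_j/t\lesssim a_j^2$.
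- If $|I|\le t$, then $a_j\gtrsim|I|y_j^{1/2}t^{-3/2}$. Hence $|I|\sup_I\|b_j'\|\lesssim a_j$ and $|I|^2\sup_I\|b_j''\|\lesssim a_j^2$.

Deleting the factors of the first kind changes $\Theta$ by $O(\delta)$. The product of the remaining factors has second derivative $O(\delta/|I|^2)$. ∎

**Proposition 1.** *There is $\delta\in\mathcal D$ with the following property. For every partition of $[0,\Omega]$ into blocks of at most 100 grid steps, there is a $\delta$-sketch $f$ whose nonnegative knots are block endpoints, and which satisfies*

$$\|f-\Theta^\circ\|_\infty=O(\delta),\qquad \Phi(f)\le(1+O(\theta))J.$$

*Proof.* We have $\sum_{\delta\in\mathcal D}\delta\int_{g\ge\delta}g\le2\int g^2$. Choose $\delta\in\mathcal D$ with

$$\delta\int_{g\ge\delta}g\lesssim\theta^5J.\tag{4}$$

As knots, take $0$, $\Omega$, and the endpoints of every block that contains $\Omega_1$ or a division point from Lemma 6. At each knot, round $\Theta^\circ$ to the lattice, using the value $I$ at $\Omega$. Set the off-diagonal blocks to zero whenever their norm is at most $c_1\delta$, where $c_1$ is a large constant. Interpolate affinely, and extend by symmetry. Then $\|f-\Theta^\circ\|_\infty=O(\delta)$, and (S1)–(S3) hold.

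By Lemma 1(c), Lemma 5(iii) and unitarity, $\|\operatorname{off}\Theta^\circ\|\lesssim g+\tau$. Consider a non-quiet piece, on which $\mu_f\ge c_1\delta$. On the quarter of the piece next to its larger endpoint value, $\|\operatorname{off}f\|\ge\mu_f/2$. If $c_1$ is large, it follows that $\|\operatorname{off}\Theta^\circ\|\ge\mu_f/8$ on that quarter. Hence $g\gtrsim\mu_f$ and $g\ge\delta$ there. Now (4) gives

$$a(f)\lesssim\theta^5J.\tag{5}$$

It remains to bound $J(f)$. On non-quiet pieces, Lemma 1(c) gives $\|\mathcal T(E,fe)\|_F\le g+O(\delta)$. The error term has squared $\mathcal L_2$ norm $O(a(f))$.

On quiet pieces, $\|\mathcal T(E,fe)\|_F=\|\mathbf G\|_F$. If also $|\omega|\le\Omega_1$, then

$$\Psi(E,W)(\gamma(\omega))=e\tilde M(i\omega)^{-1}+O(\delta).$$

Multiplying by $\tilde N(\gamma(\omega))$ and using Lemma 1(c), we get

$$\|\mathbf G(i\omega)\|_F\le(1+O(\delta))\,g(\omega)+O\big(\|\tilde N(\gamma(\omega))-\tilde N(i\omega)\|\big).$$

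Integrating, and using (3) and (5), gives $J(f)\le(1+O(\theta))J$. Finally, $\theta^{-4}a(f)\lesssim\theta J$. ∎

## 5 Finding a sketch by dynamic programming

The conditions in Definition 1 can be checked piece by piece with a few counters. Closeness to $\mathcal H_\infty$ is different, because it couples all frequencies. We enforce it through a certificate.

### 5.1 Certificates of analyticity

A certificate for a $\delta$-sketch $f$ has three parts.

**A tree.** The root is $[0,\Omega]$. An interval of at most 100 grid steps is a leaf. Any other interval is cut at a grid point in its middle third.

Let $S_I=\{\omega\in I,\ 0\le\sigma\le|I|\}$. Put $R_I=S_I$ for a leaf, and $R_I=S_I\cap\{\sigma\ge|I|/3\}$ otherwise. The *cell* of $I$ is $S_I$ minus the squares of its children. It is contained in $R_I$.

**Models.** Each node has a matrix polynomial $g_I$ in $(s-s_I)/|I|$, where $s_I$ is the midpoint of the top side of $S_I$. Its degree is at most $c_0\log(\ell/\delta)$. Its coefficients have entries in $(\delta/\ell)(\mathbb Z+i\mathbb Z)$ of modulus at most 2.

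**Traces.** The cut of a node of length $h$ carries a function of $\sigma\in[0,h]$.

- For $\sigma\ge h/\ell$, it is given on each range $[t/2,t]$, $t=2^{-j}h$, by a polynomial of the above kind in $(\sigma-t)/t$. Its *tolerance* here is $c_0\delta/\ell$.
- For $\sigma<h/\ell$, it is a step function with entries in $\delta(\mathbb Z+i\mathbb Z)$ of modulus at most 2. It has at most $c_0\sqrt\ell/\delta$ jumps, located among the heights $h(1+\delta)^{-j}\ge\delta h/r$. Its tolerance here is $c_0\delta$.

These parts must satisfy the following conditions.

- **(C1)** Within $R_I$, the model $g_I$ agrees, up to tolerance, with the traces at the endpoints and at the cut of $I$. At $\omega=0$ we require instead that $g_I$ be real up to $c_0\delta/\ell$. At $\omega=\Omega$ the trace is the identity, with tolerance $c_0\delta/\ell$.
- **(C2)** On the top side of $S_I$, the model $g_I$ is within $c_0\delta/\ell$ of its parent's model. For the root, the identity serves as the parent's model.
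- **(C3)** The nonnegative knots of $f$ are endpoints of leaves, and $\|g_I(i\omega)-f(\omega)\|\le c_0\delta$ on each leaf $I$.

**Theorem 4.** *(a) A sketch with a certificate is within $O(\delta)$ of $\mathcal H_\infty$.*

*(b) For some $\delta\in\mathcal D$, there is a $\delta$-sketch $f$ with a certificate and with $\Phi(f)\le(1+O(\theta))J$.*

*(c) A sketch minimizing $\Phi$ among those with certificates can be found, up to a factor $1+\theta$, in time $\mathrm{poly}$.*

### 5.2 Proof of Theorem 4

*Proof of (a).* Define $\hat g=g_I$ on the cell of $I$. Extend it by conjugate symmetry, and by the identity outside the two root squares. This function is piecewise analytic, and its boundary values are within $O(\delta)$ of $f$.

Let $\nu$ be arc length on the cell boundaries in $\sigma>0$, weighted by the size of the jump of $\hat g$. We claim that $\nu$ has Carleson norm $O(\delta)$. Take an open square of side $t$ resting on the axis.

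The cuts of nodes of length at least $t$ are at least $t/3$ apart, and the top sides of these nodes miss the square. Together with the lines $\omega=0,\pm\Omega$, these nodes contribute $O(\delta t)$.

A shorter node $I$ contributes $O(\delta|I|/\ell)$, since the coarse tolerance applies on only a fraction $1/\ell$ of its cut. Group the shorter nodes that meet the square by their generation $j$ below the maximal such nodes. Their total length is at most a constant times

$$\sum_{j\ge0}\min\{3t,\ N(2/3)^jt\}=O(t\ell).$$

This proves the claim.

Let $u\in\mathcal H_1$ be rational. Cauchy's theorem on each cell, followed by Carleson's theorem, gives

$$\Big\|\int\hat g(i\omega)u(i\omega)\,d\omega\Big\|\le\int|u|\,d\nu\lesssim\delta\|u\|_1 .$$

Part (a) follows by density and duality (F4). ∎

*Proof of (b).* Take $\delta$ from Proposition 1, and write $\Theta=\Theta^\circ$. We first choose the cuts.

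By (F1), $\int\|\Theta'(\sigma+i\omega)\|\,d\omega\le2\pi r$ for each $\sigma$. By (F4), $\iint_{S_I}\sigma\|\Theta'\|^2\lesssim|I|$. Use the first bound below the height $|I|/r$, and the second with Cauchy–Schwarz above it. This gives

$$\frac1{|I|}\iint_{S_I}\|\Theta'\|\lesssim\sqrt\ell,\qquad \frac1{|I|}\iint_{S_I\cap\{\sigma\le\delta|I|/r\}}\|\Theta'\|\lesssim\delta .$$

By Markov's inequality, there is a point $\omega$ in the middle fifth of $I$ such that $\sigma\mapsto\Theta(\sigma+i\omega)$ has variation $O(\sqrt\ell)$ on $[0,|I|]$ and variation $O(\delta)$ on $[0,\delta|I|/r]$.

Cut $I$ at the nearest grid point. This point lies in the middle third, since $I$ has more than 100 steps and nearby steps have nearly equal length. Moving to it changes $\Theta$ by at most $\tau/\ell$ at every height.

By Cauchy's estimate, $\Theta$ varies by $O(\delta)$ between consecutive admissible jump heights. Start a new step whenever $\Theta$ has moved by $\delta$ from the previous step. This gives the lower part of the trace, with $O(\sqrt\ell/\delta)$ jumps.

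For the upper part of the trace, and for the models of non-leaf nodes, take rounded Taylor polynomials of $\Theta$. The series converge geometrically, because $|s-s_I|\le\frac56|I|$ on $R_I$. For leaves, take rounded constants. All of these are within $O(\delta/\ell)$ of $\Theta$.

Finally, apply Proposition 1 with the leaves as blocks. Conditions (C1)–(C3) hold for large $c_0$. ∎

*Proof of (c).* A state of the dynamic program records:

- an interval $I$ with grid endpoints, and its model;
- the traces at its endpoints, together with their heights;
- the affine pieces of $f$ that cover its first and last leaves;
- for the pieces that start in $I$, their number and their total increments of $\arg\det f$ and of $\arg\det(Efe)$.

Round each increment to a multiple of $1/(100N)$. The totals then take polynomially many values and still determine both winding numbers. The value of a state is the least contribution to $\Phi$ of the pieces that start in $I$.

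A transition chooses a cut, its trace, and two child states that are consistent with the parent and satisfy (C1) and (C2). At the cut, the two adjacent pieces must either be the same piece, or meet there with equal values. At a leaf we check (C3) and the pointwise conditions on its piece. At the root we check the boundary values and the counters. The contribution of $|\omega|>\Omega$ is the same for all sketches.

There are $O_\delta(N^2)$ possible pieces. For a given interval or height, the number of models or traces is at most

$$\exp\big(O_\delta(\sqrt\ell\log\ell+\log^3\ell)\big)=O_\delta(N).$$

Thus there are $\mathrm{poly}$ states and transitions, and the exponent does not depend on $m,p,b,\varepsilon$.

All pointwise tests are univariate polynomial inequalities with rational coefficients. Indeed, $E^*E=[I,-\mathbf G]^*(I+\mathbf G\mathbf G^*)^{-1}[I,-\mathbf G]$, and both $\|\Psi\|$ and $\mathcal T$ can be expressed through $E^*E$ and $f$. The integrals and argument increments are computed as in Appendix A. ∎

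## 6 The controller reduction algorithm

> **Algorithm 1.** *Input:* $(A,B,C)$, $r$, $\bar J$.
> 1. Construct the grid of Section 4.1.
> 2. For each $\delta\in\mathcal D$, run the dynamic program of Theorem 4(c).
> 3. Keep the sketch with the smallest value of $\Phi$. If there is none, report failure.
> 4. Round this sketch by Theorem 3, and return the controller.

*Proof of Theorem 1.* For $r=0$, the only candidate is $\mathbf K=0$, which is checked directly. Otherwise, choose a feasible $\mathbf K$ with $J(\mathbf K)\le(1+\theta)J^\star(r,b)$.

By Theorem 4(b) and (c), the selected sketch satisfies $\Phi(f)\le(1+O(\theta))J^\star(r,b)$. By Theorem 4(a), it meets the hypothesis of Theorem 3. The returned controller therefore has order at most $(1+O(\theta))r$, margin at least $b-O(\theta)$, and cost at most $(1+O(\theta))J^\star(r,b)$. Our choice of $\theta$ gives the stated bounds. ∎

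*Proof of Corollary 1.* Run Algorithm 1 for $r=0,\dots,q$. Every output satisfies the order and margin bounds for its value of $r$. Compute its cost from a Lyapunov equation, and return the first controller whose cost is at most $(1+\varepsilon)\bar J$. This happens no later than $r=r^\star$. ∎

*Proof of Theorem 2.* Apart from its final normalization, the construction of $\Theta^\circ$ in Appendix B uses neither the cost nor strict properness. Without that normalization it gives (ii), and it gives (i) with the orthogonal matrix $\Theta^\circ(\infty)$ in place of $I$.

Enumerate a finite $\tau$-net of rational orthogonal matrices $Q$. For some $Q$, the function $\Theta^\circ(\infty)^{-1}\Theta^\circ$ satisfies (i), and satisfies (ii) with $E$ replaced by $EQ$.

Run Algorithm 1 for $EQ$ with $\delta=\theta^8$. Drop the objective, the zeroing of off-diagonal blocks in Proposition 1, and both uses of Lemma 4, all of which serve only the cost and strict properness. Return the controller defined by $QW$. For $r=0$, it suffices to test the constant symbols $Qe$. ∎

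## 7 Conclusion

At fixed input–output dimension, stability margin and accuracy, LQG controller reduction can be solved nearly optimally in polynomial time. The stable and unstable modes of the controller play no separate roles, since the method works with its graph. Two questions remain open here. The first is whether the extra $\varepsilon r$ states can be removed while keeping polynomial time. The second is whether the winding-number formulation leads to an algorithm with practical constants.

## Appendix A. Background results

**(F1) Inner functions** [20, Chapter 13]. A real stable matrix with full column rank on the extended axis factors as an inner function times a stable function with stable inverse. Neither factor has larger degree. A real inner function can be completed to a real square one with the same degree and poles.

The degree of a square inner function is the number of right half-plane zeros of its determinant. Up to a constant unitary factor, such a function is a product of that many Blaschke–Potapov factors

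$$b_j(s)=I-\frac{2y_jv_jv_j^*}{s+y_j-i\omega_j},\qquad y_j>0,\quad |v_j|=1 .$$

In the real case, the factors can be grouped into real sections, each with one real pole or one conjugate pair of poles.

**(F2) Pekarskii's theorem** [12]. Let $u\in\mathcal H_\infty$ be continuous on the extended axis, with total variation $v$. For every $k\ge0$, there is a stable rational function of degree at most $k$ within $O(v/(k+1))$ of $u$.

**(F3) Hankel operators** [13, 21]. The Hankel norm of a stable function is its distance to the antistable functions. If a rational function $R$ is bounded on the axis, then $\operatorname{dist}(R,\mathcal H_\infty)$ is attained by a stable function of degree at most $\deg R$. By Peller's theorem, the total variation of a scalar stable function is at most a constant times the nuclear norm of its Hankel operator.

**(F4) Carleson measures** [14]. If $\nu(S_I)\le\kappa|I|$ for all intervals $I$, then $\int|u|\,d\nu\lesssim\kappa\|u\|_1$ for $u\in\mathcal H_1$. For $u\in\mathcal H_\infty$, the measure $\sigma|u'|^2\,d\sigma\,d\omega$ satisfies this hypothesis with $\kappa\lesssim\|u\|_\infty^2$. The space $\mathcal L_\infty/\mathcal H_\infty$ is the dual of $\mathcal H_1$.

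**Finite precision.** Apart from the dynamic program and the ellipsoid method, we use univariate root finding, integration of rational functions, and a bounded number of successive state-space operations. These operations are stable/antistable splitting, suboptimal Nehari extension and inner–outer factorization. They reduce to computing spectral subspaces and solving Lyapunov equations.

Each operation is applied to rational data of polynomial size. Root separation bounds place the nonzero real parts of poles and zeros, and the eigenvalues of the relevant Gramians, between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$ in modulus. Accuracy $2^{-\mathrm{poly}}$ is therefore attainable in polynomial time.

We round state-space matrices, which preserves orders and strict properness. The resulting cost errors are negligible, because Lemma 1(c) bounds every cost below by $\|\tilde N\|_2^2\ge2^{-\mathrm{poly}}$.

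## Appendix B. Technical proofs

### B.1 Proof of Lemma 2

A *bump* of width $t$ is a smooth function supported in an interval of length $O(t)$, whose $j$th derivative is $O_j(t^{-j})$. We first show that, up to an error $O(\delta)$, the function $u$ is a constant plus $M=O(k\log(1/\delta))$ bumps.

**Isolated clusters.** Consider a set of consecutive knots with diameter $a$, at distance $d\le\infty$ from the other knots. Call it *isolated* if $a\le\delta^4d$. Isolated sets are nested or disjoint, so there are at most $2k$ of them.

Fix a smooth $\phi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For each isolated set, choose one of its knots $x$ and put

$$\psi(\omega)=\phi\Big(\frac{\omega-x}{\delta d}\Big)-\phi\Big(\frac{\delta(\omega-x)}a\Big).$$

The first term is 1 if $d=\infty$, and the second is omitted if $a=0$. The supports lie in the sets $a/\delta\le|\omega-x|\le2\delta d$, which are pairwise disjoint.

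On each side of the cluster, $u$ is affine with slope at most $4/d$. Hence it is within $O(\delta)$ of constants $u_-$ and $u_+$ on the two halves of the support of $\psi$.

We claim that $u_+-u_-=O(\delta)$. This is clear if $a=0$ or $d=\infty$. Otherwise, put $t=a/\delta^2$ and test $u$ against $t/(t+s-ix)^2\in\mathcal H_1$. This function has integrals $\pm i$ over the two half-lines from $x$, and it has mass $O(\delta)$ outside the set $a/\delta\le|\omega-x|\le2\delta d$. Its pairing with $u$ is $O(\delta)$ by hypothesis, which proves the claim.

Thus $\psi u$ may be replaced by $\psi u_+$, which consists of at most two bumps and a constant.

**The remainder.** Split $(1-\sum\psi)u$ by a smooth Whitney partition of unity of the complement of the knots. Each resulting term is a bump of dyadic width $t$. It lies at distance comparable to $t$ from a knot $x$, in a gap of length $\gtrsim t$.

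Suppose no knot has distance between $\delta^3t$ and $\delta^{-3}t$ from $x$. Then the knots within $\delta^3t$ of $x$ form an isolated set. Its function $\psi$ equals 1 on the support of the term, so the term vanishes.

For a nonzero term, walk from $x$ toward such a knot until the gaps crossed have total length at least $\delta^3t$. Charge each crossed gap, of length $\lambda$, the amount $\min\{1,\lambda/(\delta^3t)\}$. The total charge is at least 1, and every charged gap has $\lambda\le\delta^{-3}t$.

At each scale, a gap is charged $O(1)$ times, since a charging knot lies within $\delta^3t$ of it and borders a gap of length $\gtrsim t$. Summing over dyadic $t\ge\delta^3\lambda$, each gap receives $O(\log(1/\delta))$. This proves the bound on $M$.

**Rational approximation.** Transfer a bump with center $x$ and width $t$ to the circle by

$$z=\frac{t-(s-ix)}{t+(s-ix)}.$$

All its derivatives are then uniformly bounded. Truncate its Fourier series at order $q=\lceil\delta^{-1/8}\rceil$. The analytic and antianalytic remainders each have total variation $O(q^{-8})=O(\delta)$.

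Summing over bumps gives a rational function of degree $O(Mq)$, plus analytic and antianalytic remainders of variation $O(M\delta)$. By (F2) and its reflection, each remainder is within $O(\delta)$ of a rational function of degree $M$.

Hence $u$ is within $O(\delta)$ of a rational function of degree $O(Mq)=O(k\delta^{-1/4})$. That function is within $O(\delta)$ of $\mathcal H_\infty$, and (F3) completes the proof. ∎

### B.2 Proof of Lemma 3

In the variable $z=(1-s)/(1+s)$, the function $u$ is $2^{\mathrm{poly}}$-Lipschitz. If $R(z)$ is the assumed approximant, then $R(\rho z)$ is within $2\alpha$ of $u$ for a suitable $1-\rho=2^{-\mathrm{poly}}$. The modulus of its denominator varies by a factor at most $2^{\mathrm{poly}}$ on the circle.

Multiply its numerator and denominator by the conjugate of the denominator. This shows that the system

$$v\ge1,\qquad |\operatorname{Re}(w-uv)|\le3\alpha v,\qquad |\operatorname{Im}(w-uv)|\le3\alpha v\qquad(|z|=1)$$

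is strictly feasible in trigonometric polynomials $v$ (real-valued) and $w$ of degree at most $k$. Its solution set is convex, and contains a ball of radius $2^{-\mathrm{poly}}$ at distance at most $2^{\mathrm{poly}}$ from the origin. Separation reduces to univariate sign testing, so the ellipsoid method finds a solution [22].

The quotient $w/v$ has degree at most $2k$. It is within $O(\alpha)$ of $u$, and hence of $\mathcal H_\infty$. Nehari extension makes it stable without increasing the degree. Averaging with its conjugate reflection makes it real. ∎

### B.3 Proof of Lemma 5

**The plant.** Let $u$ be an entry of $E$, and let $\beta$ be the scalar Blaschke product with the $n$ poles of $E$. Then $u/\beta$ is bounded and analytic in the left half-plane. Also $|\beta|\le2$ on the disc $|s-i\omega|\le\varrho(\omega)/(4n)$.

On this disc, $|u|$ is therefore at most twice the Poisson integral of its boundary modulus. Averaging over the disc and applying Cauchy's estimate gives

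$$|u(\gamma(\omega))-u(i\omega)|\lesssim n\eta\,(\mathcal Mu)(\omega),$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator. This operator is bounded on $\mathcal L_\infty$ and on $\mathcal L_2$, and $\|\tilde N\|_2^2\le J$. The first two bounds in (3) follow for small $\eta=1/\mathrm{poly}$.

Choose $\Omega_1$ so large that:

- the last bound in (3) holds;
- $\|E(s)-e^{\mathsf T}\|\le\tau$ for $|s|\ge\Omega_1/2$;
- $|\omega|/2\le\varrho(\omega)\le2|\omega|$ for $|\omega|\ge\Omega_1$;
- $\|T_{\mathbf K}(s)\|\le\tau$ for $\sigma\ge\eta\Omega_1/8$.

The last requirement uses $\|T_{\mathbf K}(s)\|^2\le J/(2\sigma)\le\bar J/\sigma$. We can take $\Omega_1=2^{\mathrm{poly}}/\eta$, where the exponent does not depend on $\eta$.

**The cost.** The function $\|T_{\mathbf K}\|_F^2$ is bounded by the Poisson integral of its boundary values. For every real $x$,

$$\frac1\pi\int_{|\omega|\le\Omega_1}\frac{\eta\varrho(\omega)\,d\omega}{(\omega-x)^2+\eta^2\varrho(\omega)^2}\le1+O\Big(\sqrt\eta\,\log\frac{\Omega_1}{\eta\min\varrho}\Big).$$

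Indeed, $\varrho(\omega)=(1+O(\sqrt\eta))\varrho(x)$ when $|\omega-x|\le\sqrt\eta\varrho(x)$. Elsewhere the integrand is $O(\sqrt\eta/|\omega-x|)$. Fubini's theorem gives the third bound in (3) for small $\eta=1/\mathrm{poly}$. We also require $\eta\le\tau/r$.

**Damping each factor.** Put $\varphi(s)=s/(1+hs)$ with $h=2^{-\mathrm{poly}}$, and let $\zeta=\varphi\circ\gamma$. Choose $h\le1/\Omega_1$ so small that $|\zeta-\gamma|\le\tau\operatorname{Re}\gamma$ for $|\omega|\le\Omega_1$. For larger $|\omega|$, we have $|\zeta|\ge\Omega_1/2$ and $\operatorname{Re}\zeta\ge\eta\Omega_1/8$. Hence $E(\zeta(\omega))=E(i\omega)+O(\tau)$ for all $\omega$.

Write $W=\big(\prod_jb_j\big)W(\infty)$ using (F1), and put $\tilde b_j=b_j\circ\varphi$. Each $\tilde b_j$ is a first-order contraction. Its pole $-y_j+i\omega_j$ has modulus at most $1/h$, and its residue has norm at most $2y_j$. Define

$$\tilde W(s)=\Big(\prod_j\tilde b_j\big(s+\eta\varrho(\omega_j)\big)\Big)W(\infty).$$

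This is a stable contraction of degree at most $r$. It is real, because conjugate poles receive the same shift. Since $\varrho$ is $1$-Lipschitz,

$$\big\|\tilde b_j(i\omega+\eta\varrho(\omega_j))-\tilde b_j(\gamma(\omega))\big\|\le\frac{2y_j\eta|\omega-\omega_j|}{y_j^2+(\omega-\omega_j)^2}\le\eta .$$

Therefore

$$\tilde W(i\omega)=W(\zeta(\omega))+O(\tau),\qquad (E\tilde W)(i\omega)=(EW)(\zeta(\omega))+O(\tau).$$

In the right half-plane, $EW$ is invertible with inverse bounded by $1/b$. Thus $\det(E\tilde W)$ has winding number zero, and $\tilde W$ defines a controller with margin at least $b-O(\tau)$. In particular, its smallest singular value on the axis is at least $b/2$.

**Normalization.** Let $\Theta^\circ$ be a real square completion of the inner factor of $\tilde W$. Its poles are among the left half-plane poles of $\tilde W(\tilde W^\sim\tilde W)^{-1}$, where $\tilde W^\sim(s)=\tilde W(-s)^{\mathsf T}$.

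Every pole of $\tilde W$ is at distance at least $\eta\varrho(\omega)/2$ from $i\omega$. On a disc about $i\omega$ of radius a small constant times $\eta\varrho(\omega)/r$, each factor of $\tilde W$ has norm at most $1+1/r$. By Cauchy's estimate, $\tilde W^\sim\tilde W$ is invertible on a concentric disc of comparable radius. It is also invertible for $|s|\ge2^{\mathrm{poly}}$.

Hence the poles of $\Theta^\circ$ have modulus at most $2^{\mathrm{poly}}$, and they lie at distance $\gtrsim\eta\varrho(\omega)/r$ from every $i\omega$. The factorization (F1) gives (i), with $\Theta^\circ(\infty)$ in place of $I$. Property (ii) is inherited from $\tilde W$.

Property (iii) follows from the formula for $\tilde W(i\omega)$. For $|\omega|\ge\Omega_1$ we use, in addition, $\operatorname{gap}(W(\zeta),e)\le\|T_{\mathbf K}(\zeta)\|\le\tau$.

Finally, multiply $\Theta^\circ$ on the left by an orthogonal matrix within $O(\tau)$ of $I$, and on the right by a block diagonal orthogonal matrix, so that $\Theta^\circ(\infty)=I$. This preserves (ii) and (iii). ∎

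## References

[1] Z. Ren, Y. Zheng, M. Fazel, N. Li. On controller reduction in linear quadratic Gaussian control with performance bounds. arXiv:2211.16291, 2022.

[2] B. D. O. Anderson, Y. Liu. Controller reduction: concepts and approaches. *IEEE Trans. Automat. Control* 34, 1989.

[3] D. McFarlane, K. Glover, M. Vidyasagar. Reduced-order controller design using coprime factor model reduction. *IEEE Trans. Automat. Control* 35, 1990.

[4] G. Vinnicombe. *Uncertainty and Feedback*. Imperial College Press, 2001.

[5] D. Hyland, D. Bernstein. The optimal projection equations for fixed-order dynamic compensation. *IEEE Trans. Automat. Control* 29, 1984.

[6] M. Fazel, H. Hindi, S. Boyd. A rank minimization heuristic with application to minimum order system approximation. *American Control Conference*, 2001.

[7] D. Arzelier, G. Deaconu, S. Gumussoy, D. Henrion. H2 for HIFOO. arXiv:1010.1442, 2010.

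[8] Y. Zheng, Y. Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875, 2026.

[9] A. A. Ahmadi, A. Chaudhry, I. Narang, Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.

[10] J. Löfberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.

[11] R. Ghane, B. Hassibi. Scalar $H_\infty$ rational approximation is NP-hard. arXiv:2612.46146.

[12] A. A. Pekarskii. Tchebycheff rational approximation in the disk, on the circle, and on a closed interval. *Math. USSR-Sb.* 61, 1988.

[13] V. V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.

[14] J. B. Garnett. *Bounded Analytic Functions*. Springer, 2007.

[15] P. P. Petrushev, V. A. Popov. *Rational Approximation of Real Functions*. Cambridge University Press, 1987.

[16] K. C. Sou, A. Megretski, L. Daniel. A quasi-convex optimization approach to parameterized model order reduction. *IEEE Trans. Computer-Aided Design* 27, 2008.

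[17] S. V. Kislyakov. Interpolation of $H^p$-spaces: some recent developments. *Israel Math. Conf. Proc.* 13, 1999.

[18] A. D. Baranov, I. R. Kayumov. Estimates for the integrals of derivatives of rational functions in multiply connected domains in the plane. *Izv. Math.* 86, 2022.

[19] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45, 1998.

[20] K. Zhou, J. C. Doyle, K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

[21] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39, 1984.

[22] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
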